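# Under the exponential time hypothesis, exhaustive search is nearly optimal for worst-case projection pursuit

Claude

*Autonomous unpublished manuscript*

Projection pursuit needs only a number of observations proportional to the dimension $d$, but exhaustive search takes time exponential in $d$. We show that in the worst case, and under the exponential time hypothesis, this cost is almost unavoidable. Fix $k$, $\varepsilon>0$ and any distribution $\mu$ on $\mathbb R^k$. For some constant $C$, time $\exp\{d/(\log d)^C\}$ does not suffice to tell point clouds with a projection within $\varepsilon$ of $\mu$ from clouds in which every $k$-dimensional projection agrees with some normal law, up to $\varepsilon$, on all convex sets. Conversely, a randomized search in time $\exp\{O(d)\}$ finds a view within $5\varepsilon$ of $\mu$ whenever one within $\varepsilon$ exists. The lower bound extends to all nonconstant, weakly continuous, affine invariant projection indices, to two-sample and regression pursuit, and to Stahel–Donoho outlyingness.

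## I. The cost of pursuit.

**1. Introduction.** The idea of letting a machine hunt for revealing views of a multivariate sample goes back to Kruskal (1969) and Friedman and Tukey (1974). Huber (1985) made a general programme of projection pursuit (PP). He argued that a projection is interesting to the extent that it is not normal. He also recorded that all projections of $n$ points in $\mathbb R^d$ are reliable once $n/d$ is large. As far as sample size goes, PP thus escapes the curse of dimensionality.

About computing time he was pessimistic. If a feature stays visible over a "squint angle" of $10^\circ$, some $10^{d-1}$ one-dimensional views must be inspected, and he expected this count to limit machines as well as people (his Section 2). But the count is not a lower bound. Principal components solve a PP problem without any search. One may hope that a well chosen index, or a clever algorithm, does the same for gross nonnormal structure, such as two widely separated clusters.

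We show that in the worst case this hope fails for every kind of structure, unless satisfiability can be decided in subexponential time. Telling a cloud that contains any prescribed pictures from a cloud whose views are all nearly normal takes time $\exp(d^{1-o(1)})$ (Theorem 3.1). Time $\exp\{O(d)\}$ is enough to find the pictures (Proposition 11.1). Nearness to normality is measured by probabilities of sets, so a small fraction of outliers does not count as structure. Section 12 explains what this leaves open.

Exact optimization is known to be NP-hard for several indices (Johnson and Preparata, 1978; Hillar and Lim, 2013). Guruswami, Raghavendra, Saket and Wu (2016) and Briët, Regev and Saket (2017) found the thresholds of NP-hardness for approximating certain indices based on absolute moments. Their work is the closest to ours, and we borrow its use of the central limit theorem. It bounds one moment of the projections and does not make them normal. For two samples, Guruswami and Raghavendra (2009) and Feldman et al. (2009) proved it NP-hard to tell almost perfect linear separation from almost none.

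These approximation results raise the dimension by a polynomial whose degree grows as $\varepsilon$ shrinks. They therefore give lower bounds $\exp(d^c)$ only with a small $c$. The bound of Barak et al. (2012) for fourth moments is quasi-polynomial. The difference matters for Huber's question, because neighboring problems do have subexponential algorithms (Arora, Barak and Steurer, 2015; Barak, Kothari and Steurer, 2017).

A second line of work hides one nonnormal direction among independent normal ones. Diakonikolas, Kane and Stewart (2017) gave lower bounds for statistical queries, and Bruna et al. (2021) gave bounds under lattice assumptions. These bounds become superpolynomial for hidden laws that tend weakly to the normal as $d$ grows. A fixed, light-tailed nonnormal component can in that model be found in polynomial time (Goyal and Shetty, 2019). Finally, Montanari and Zhou (2024) and Huang, Sellke and Sun (2026) study which spurious projections of a normal sample can be reached by certain classes of algorithms.

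Our main tool is a construction that turns a labeling game into a point cloud of *proportional* dimension. A perfect labeling produces all the prescribed pictures. If there is no good labeling, every projection splits into many small, conditionally independent terms. We apply the construction to the short games of Bafna, Minzer and Vyas (2024).

**2. Some conventions.** A *cloud* is a finite list of points with rational coordinates, repetitions allowed. We identify it with the random vector $X$ that is uniform on the list. A random vector or a law is *sphered* if it has mean $0$ and covariance matrix $I$. A *projection* is a $k\times d$ matrix $A$ of rank $k$. It is *orthogonal* if $AA^T=I$. The characteristic function of a real variable $Y$ is written $\psi_Y$.

We write $d_P$ for the Prohorov distance and $d_W$ for the $L_2$-Wasserstein distance, and we apply both to random variables as well as to laws. Chebyshev's inequality gives $d_P\le d_W^{2/3}$.

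A random vector $Y$ in $\mathbb R^k$ is *$\varepsilon$-normal* if there is a centered, nonsingular normal law $\nu$ such that
$$|P(Y\in B)-\nu(B)|\le\varepsilon\quad\text{for all convex Borel sets }B.$$
This property is invariant under nonsingular linear maps.

A *formula* is an instance of 3-satisfiability. The *exponential time hypothesis* (ETH) implies that formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi and Zane, 2001).

We say that one property of clouds is *hard to tell* from another if there are a constant $C_0$ and a deterministic polynomial-time map of the following kind. It takes a formula with $N$ clauses, $N$ large, to a cloud of dimension $d\le N(\log N)^{C_0}$. The cloud has the first property if the formula is satisfiable, and the second if it is not.

The existence of such a map is an unconditional statement. Under ETH it implies that, with $C=C_0+1$, no algorithm tells the two properties apart in time
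$$\exp\{d/(\log d)^C\}\cdot(\text{length of the input})^{O(1)},\tag{2.1}$$
since (2.1) is $2^{o(N)}$ on these clouds. If ETH is assumed for randomized algorithms, these are excluded too.

**3. Everything or nothing.** The main result is the following.

**THEOREM 3.1.** *Fix $k\ge1$, $\varepsilon>0$ and a finite family $\mathcal F$ of laws on $\mathbb R^k$. Among sphered clouds $X$, property* (A) *is hard to tell from property* (B).

(A) *For each $\mu\in\mathcal F$ there is a projection $A$ with $d_P(AX,\mu)\le\varepsilon$. If $\mu$ is sphered, $A$ can be taken orthogonal, with $d_W(AX,\mu)\le\varepsilon$ as well.*

(B) *Every projection of $X$ of dimension at most $k$ is $\varepsilon$-normal.*

The laws in $\mathcal F$ are arbitrary. They may show clusters, rings, holes or parallel planes, and they stay fixed as $d$ grows. By taking a finite net, we obtain the first sentence of (A) for any tight family at once.

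The difficulty is not caused by a narrow squint angle. In a sphered cloud, $d_W(a^TX,b^TX)\le\|a-b\|$. If a unit vector $a$ shows two tight clusters at $\pm1$, then every direction within $10^\circ$ of $a$ shows them too, with a root mean square disturbance below $0.18$.

The proof occupies Part II.

## II. Clouds built from games.

**4. Labeling games.** A *game* consists of a bipartite multigraph with vertex sets $V$ and $U$, two finite alphabets $\Sigma$ and $\Omega$, and a map $\pi_e:\Sigma\to\Omega$ for each edge $e$. A labeling assigns $l(v)\in\Sigma$ to each $v\in V$ and $o(u)\in\Omega$ to each $u\in U$. It satisfies the edge $e=(v,u)$ if $\pi_e(l(v))=o(u)$. The *value* of the game is the largest fraction of edges that a labeling can satisfy.

**THEOREM 4.1** (Bafna, Minzer and Vyas, 2024, Theorem 1.2). *For every $\delta>0$ there are a constant $C_0$ and a polynomial-time map from formulas with $N$ clauses to games with at most $N(\log N)^{C_0}$ edges. The alphabet sizes are bounded in terms of $\delta$. The value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

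We need some regularity. The devices that provide it are known (compare Moshkovitz and Raz, 2010, and Moshkovitz, 2014), but we include the argument.

**LEMMA 4.2.** *In Theorem 4.1 we may also require the following.*

(i) *All vertices of $V$ have the same degree $p$, and all vertices of $U$ have the same degree $q$. Both depend only on $\delta$.*

(ii) *$|V|$ is a perfect square.*

(iii) *If $(v,u)$ is a uniformly chosen edge, then every real function $f$ on $V$ satisfies*
$$\operatorname{var}E(f(v)\mid u)\le\delta\operatorname{var}f(v).\tag{4.1}$$

**PROOF.** Let $\delta<1$. Start from Theorem 4.1 with $\delta/4$, discard isolated vertices, and let $B$ bound both alphabet sizes. Duplicate some edges, once each, to make their number a perfect square. This at most doubles the value.

Put $\tau=\delta/(4B)$. We use the standard existence of expander graphs of all sizes (see Dinur, 2007, Section 2; add loops and take a power). There is an integer $D=D(\tau)$ such that, for every $n$, we can construct in polynomial time a symmetric stochastic $n\times n$ matrix $K$ for which $DK$ has integer entries, and which has norm at most $\tau$ on vectors of mean zero.

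Replace each vertex of $V$, with edges $e_1,\dots,e_n$ say, by $n$ copies. Give the $i$th copy $DK_{ij}$ duplicates of $e_j$. A perfect labeling remains perfect. Now fix any labels on $U$, and let $f_l(j)$ indicate whether the label $l$ satisfies $e_j$. The fraction of their edges that the copies can satisfy is at most
$$\operatorname{ave}_i\max_l(Kf_l)(i)\le\max_l\operatorname{ave}f_l+\sum_l\operatorname{ave}_i|(Kf_l)(i)-\operatorname{ave}f_l|\le\max_l\operatorname{ave}f_l+B\tau .$$
So the value rises by at most $\delta/4$. The new $|V|$ is the old number of edges, which gives (ii).

Do the same on the side of $U$. The degrees are now $D^2$ on $V$ and $D$ on $U$, and an unsatisfiable formula gives value at most $\delta$.

Finally, take $K$ on the set $V$. For each $v$, list $v^1,\dots,v^D$ so that $v'$ occurs $DK_{vv'}$ times. Replace $\Sigma$ by $\Sigma^D$. For each $j$ and each old edge $e=(v^j,u)$, make a new edge $(v,u)$ with the map $(l_1,\dots,l_D)\mapsto\pi_e(l_j)$. The new degrees are $p=D^3$ and $q=D^2$.

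A perfect labeling again gives a perfect one. Conversely, take a new labeling. Label each old vertex $v'$ by $l(v)_j$, where $(v,j)$ is chosen at random among the $D$ pairs with $v^j=v'$. On average this satisfies the same fraction of edges, so the value has not risen. In the new game, $E(f(v)\mid u)$ equals the old conditional expectation of $Kf$. Its variance is at most $\tau^2\operatorname{var}f$, which gives (iii). □

**5. The cloud.** We want products of independent variables $Z_1,\dots,Z_T$ to appear as *linear* functions of the cloud. Each $Z_t$ will be a sum of random signs, selected by labels of "level" $t$ at the neighbors of a random vertex $u$. To multiply its own sign by the earlier $Z_s$, a neighbor $v$ must know the earlier labels around $u$. We therefore let its label carry one report on them for each of its $p$ edges. Such reports are familiar from Dinur's (2007) graph powering. Here they will never be checked.

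Fix positive integers $T$ and $J$. Let $w_1,\dots,w_m$ be the list that contains $4^s$ copies of $2^{-s}/J$, for $s=0,\dots,J^2-1$. Then
$$\sum_i w_i^2=1,\qquad \#\{i:w_i^2>x\}\le\frac{4}{3xJ^2}\quad(x>0).\tag{5.1}$$
Take a game as in Lemma 4.2, with $\delta=m^{-2}$. Number the edges at every vertex.

Define sets $\Lambda_t$ of *labels of level $t$* and sets $H_t$ of *histories* by
$$H_0=\{\emptyset\},\qquad \Lambda_t=\Sigma\times H_{t-1}^{\,p},\qquad H_t=H_{t-1}\times\Lambda_t^{\,q}.$$
Thus a history $h\in H_t$ is an array of labels $h(s,j)\in\Lambda_s$, for $s\le t$ and $j\le q$. Let $\ell\in\Lambda_t$, and let $e$ be the $r$th edge at its endpoint in $V$. We write $\ell[e]\in H_{t-1}$ for the $r$th history in $\ell$, and $\pi_e(\ell)$ for the image under $\pi_e$ of the first component of $\ell$.

Now make the following random choices, uniformly and independently.

(1) Choose $u\in U$ and $j_1,\dots,j_m\in\{1,\dots,q\}$. Call this configuration $\omega$. Let $e_i$ be the $j_i$th edge at $u$, and let $v_i$ be its other end. Each $v_i$ is uniform on $V$.

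(2) Choose signs $\zeta(o,t,i,\ell)=\pm1$ for all $o\in\Omega$, $t\le T$, $i\le m$ and $\ell\in\Lambda_t$.

For $o\in\Omega$, $h\in H_{t-1}$ and $s<t$, put
$$Z_s(o,h)=\sum_{i=1}^m w_i\,\zeta(o,s,i,h(s,j_i)).$$
Let $S$ be a nonempty subset of $\{1,\dots,T\}$ with largest element $t$, and let $\ell\in\Lambda_t$. Put
$$\xi(i,S,\ell)=\zeta(o,t,i,\ell)\prod_{s\in S,\ s<t}Z_s(o,\ell[e_i]),\qquad\text{where }o=\pi_{e_i}(\ell).\tag{5.2}$$
The cloud $X$ has one coordinate for each $v\in V$ and each such pair $(S,\ell)$, namely
$$X(v,S,\ell)=|V|^{1/2}\sum_{i:\,v_i=v}w_i\,\xi(i,S,\ell).\tag{5.3}$$

The coordinates are rational. For fixed $T$ and $J$, the sets $\Lambda_t$ and the number of signs are bounded. Hence *both the dimension and the number of points are $O(|V|)$*, and the cloud can be listed in polynomial time.

**LEMMA 5.1.** *Given $\omega$, the variables $\xi(i,S,\ell)$ are centered and orthonormal. The cloud $X$ is sphered.*

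**PROOF.** The factors in (5.2) involve signs of different levels. They are therefore independent, and each has mean $0$ and variance $1$. So each $\xi$ has mean $0$ and variance $1$.

Take distinct triples $(i,S,\ell)$ and $(i',S',\ell')$, with largest elements $t\ge t'$. If $(t,i,\ell)\ne(t',i',\ell')$, the sign $\zeta(o,t,i,\ell)$ is independent of all other factors in the product of the two $\xi$'s. The product then has mean $0$. Otherwise the two triples use the same $o$ and the same history, and $S\ne S'$. Some factor $Z_s$ then occurs exactly once, and again the mean is $0$.

For a vector $a$, put
$$g(v)=|V|\sum_{S,\ell}a(v,S,\ell)^2.\tag{5.4}$$
We obtain $EX=0$ and $E(a^TX)^2=E\sum_iw_i^2g(v_i)=\|a\|^2$. □

**6. What does a perfect labeling show?** For a nonempty set $S$, write $Z_S=\prod_{t\in S}Z_t$.

**PROPOSITION 6.1.** *If the game has value $1$, then $X$ has an orthogonal projection of dimension $2^T-1$ that equals $(Z_S)_{S\neq\emptyset}$. Here $Z_1,\dots,Z_T$ are independent and identically distributed, with*
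$$EZ_t=0,\qquad EZ_t^2=1,\qquad EZ_t^4\le3.\tag{6.1}$$

**PROOF.** Let $l(v)$, $o(u)$ be a perfect labeling. Define truthful labels $\ell_t(v)\in\Lambda_t$ and histories $h_t(u)\in H_t$ by induction on $t$. The first component of $\ell_t(v)$ is $l(v)$, and $\ell_t(v)[e]=h_{t-1}(u)$ for each edge $e=(v,u)$. The entry $h_t(u)(s,j)$ is the label $\ell_s$ of the other end of the $j$th edge at $u$.

For $t=\max S$, let $a_S$ have the entry $|V|^{-1/2}$ at the coordinates $(v,S,\ell_t(v))$, $v\in V$, and zeros elsewhere. These vectors are orthonormal. Put
$$Z_t=\sum_iw_i\,\zeta(o(u),t,i,\ell_t(v_i)).$$
Given $\omega$, these are independent weighted sums of signs, with a common law that does not depend on $\omega$. They satisfy (6.1).

For every $i$ we have $\pi_{e_i}(\ell_t(v_i))=o(u)$ and $\ell_t(v_i)[e_i]=h_{t-1}(u)$. Moreover $Z_s(o(u),h_{t-1}(u))=Z_s$ for $s<t$. Hence
$$a_S^TX=\sum_iw_i\,\zeta(o(u),t,i,\ell_t(v_i))\prod_{s\in S,\ s<t}Z_s=Z_S.\qquad\square$$

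These products contain every picture. The reason is the Hermite limit of elementary symmetric polynomials (Rubin and Vitale, 1980). We need it uniformly in the law of $Z_t$, because $T$ has to be chosen before the weights.

**LEMMA 6.2.** *Let $\mu$ be a sphered law on $\mathbb R^k$, and let $\beta>0$. There is a $T_0$ with the following property. For $T\ge T_0$ and any independent, identically distributed $Z_1,\dots,Z_T$ satisfying* (6.1), *some orthogonal projection of $(Z_S)_{S\ne\emptyset}$ is within $\beta$ of $\mu$ in the distance $d_W$.*

**PROOF.** Let $\gamma$ be a standard normal variable, and let $\mathsf h_j$ be the orthonormal Hermite polynomials. The law $\mu$ is that of some measurable function of $\gamma$. Expand this function as $\sum_{j\ge1}c_j\mathsf h_j(\gamma)$, where $c_j\in\mathbb R^k$ and $\sum c_jc_j^T=I$. Truncate the series at a high degree $D$, and multiply it by $(\sum_{j\le D}c_jc_j^T)^{-1/2}$. This changes it arbitrarily little in $L_2$. We may therefore assume that $c_j=0$ for $j>D$.

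Put $M_j=\binom Tj^{-1/2}\sum_{|S|=j}Z_S$. Then $\sum_{j\le D}c_jM_j$ is an orthogonal projection of $(Z_S)$.

Let $T\to\infty$, and let the law of $Z_t$ vary with $T$ in any way subject to (6.1). Consider the power sums $s_r=\sum_t(Z_t/\sqrt T)^r$. By Lyapunov's theorem, $s_1\to\gamma$ in law. By Chebyshev's inequality, $s_2\to1$ in probability. For $r\ge3$ we have $|s_r|\le s_2s_4^{(r-2)/4}$, and $Es_4\le3/T$, so $s_r\to0$ in probability.

Now compare coefficients in the identity of formal power series
$$\prod_t(1+xZ_t/\sqrt T)=\exp(xs_1-x^2s_2/2+x^3s_3/3-\cdots).$$
The coefficient of $x^j$ on the right is a fixed polynomial in $s_1,\dots,s_j$. Since $\exp(x\gamma-x^2/2)=\sum_jx^j\mathsf h_j(\gamma)/\sqrt{j!}$, it follows that $(M_1,\dots,M_D)$ tends in law to $(\mathsf h_1(\gamma),\dots,\mathsf h_D(\gamma))$.

Thus $\sum c_jM_j$ tends in law to $\mu$. Both are sphered, so the convergence holds in $d_W$. It is uniform, because the sequence of laws was arbitrary. □

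**7. Why is there otherwise nothing to see?** All signs in (5.2) carry the same index $o$. Given $\omega$, any projection is therefore a sum of independent terms, one for each $o\in\Omega$. We shall see that a dominant term would yield a good labeling.

This alone would give only a scale mixture of normal laws. The weights (5.1), which are spread evenly over many orders of magnitude, make the conditional variance nearly constant.

We use two standard inequalities. If the $Y_o$ are independent and centered, and their sum $Y$ has variance $R$, then
$$|\psi_Y(\theta)-e^{-R\theta^2/2}|\le|\theta|^3\sum_oE|Y_o|^3.\tag{7.1}$$
If $Y$ is a polynomial of degree at most $T$ in independent signs, then $EY^4\le9^T(EY^2)^2$ (Bonami, 1970). By the Schwarz inequality,
$$E|Y|^3\le3^T(EY^2)^{3/2}.\tag{7.2}$$

**PROPOSITION 7.1.** *If the game has value at most $\delta=m^{-2}$, then for every unit vector $a$ there is a $\sigma\in[0,1]$ such that*
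$$|\psi_{a^TX}(\theta)-e^{-\sigma^2\theta^2/2}|\le3(1+\theta^2+3^T|\theta|^3)J^{-1/2}\quad\text{for all }\theta.\tag{7.3}$$

**PROOF.** Define $g$ by (5.4). Its average over $V$ is $1$.

*Truncation.* Let $\chi_i$ be the indicator of the event $w_i^2g(v_i)\le1/J$. Each $v_i$ is uniform, so (5.1) gives
$$P(\text{some }\chi_i=0)\le\operatorname{ave}_v\#\{i:w_i^2g(v)>1/J\}\le\frac4{3J}.\tag{7.4}$$
Put
$$Y_o=|V|^{1/2}\sum_i\chi_iw_i\sum_{S,\ell:\ \pi_{e_i}(\ell)=o}a(v_i,S,\ell)\,\xi(i,S,\ell),\qquad Y=\sum_oY_o.$$
Then $Y=a^TX$ outside the event in (7.4). Given $\omega$, the $Y_o$ are independent, centered polynomials of degree at most $T$ in the signs. Let $\rho_o$ be their conditional variances, and put $\alpha_i=\chi_iw_i^2g(v_i)$. By Lemma 5.1,
$$R=\sum_o\rho_o=\sum_i\alpha_i .$$
Put $\sigma^2=ER\le1$. Since $\alpha_i\le1/J$, we have
$$E\sum_i\alpha_i^2\le1/J.\tag{7.5}$$

*The total variance is nearly constant.* Given $u$, the $\alpha_i$ are independent. So $E\operatorname{var}(R\mid u)\le1/J$ by (7.5). Also $E(R\mid u)=E(f(v)\mid u)$, where
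$$f(v)=\sum_iw_i^2g(v)\,1\{w_i^2g(v)\le1/J\}\le m/J.$$
By (4.1), the variance of $E(R\mid u)$ is at most $\delta m^2/J^2=1/J^2$. Hence
$$\operatorname{var}R\le2/J.\tag{7.6}$$

*No term dominates.* Construct a random labeling, with independent choices at all vertices. At $v$, choose $(S,\ell)$ with probability proportional to $a(v,S,\ell)^2$, and let $l(v)$ be the first component of $\ell$. If $g(v)=0$, take any label. For an edge $e$ at $v$, let $p_e(o)$ be the probability that $\pi_e(l(v))=o$. At $u$, choose the label $o$ with probability $\bar p_u(o)$, the average of $p_e(o)$ over the edges at $u$.

The expected fraction of satisfied edges is $\operatorname{ave}_u\sum_o\bar p_u(o)^2$, and this cannot exceed $\delta$. For $i\ne i'$, the edges $e_i$ and $e_{i'}$ are independent given $u$. Therefore
$$E\sum_op_{e_i}(o)p_{e_{i'}}(o)\le\delta.$$
By Lemma 5.1, $\rho_o=\sum_i\alpha_ip_{e_i}(o)$. Expanding the square, we get
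$$E\sum_o\rho_o^2\le E\sum_i\alpha_i^2+m^2J^{-2}\delta\le2/J.\tag{7.7}$$

*Conclusion.* By (7.7) and the Schwarz inequality,
$$E\sum_o\rho_o^{3/2}\le(ER)^{1/2}\Big(E\sum_o\rho_o^2\Big)^{1/2}\le(2/J)^{1/2}.$$
Apply (7.1) and (7.2) given $\omega$, and then average. This gives
$$|\psi_Y(\theta)-Ee^{-R\theta^2/2}|\le3^T|\theta|^3(2/J)^{1/2}.$$
By (7.6), replacing $R$ by $\sigma^2$ costs at most $\tfrac12\theta^2(2/J)^{1/2}$. By (7.4), replacing $Y$ by $a^TX$ costs at most $8/(3J)$. These three bounds together give (7.3). □

**8. Blurring the cloud.** In (7.3) the scale $\sigma$ may be close to $0$, and structure could then survive under magnification. We remove it by adding a little noise, which we also take from a finite cloud.

**LEMMA 8.1.** *For fixed $\kappa>0$ we can construct, in time polynomial in $d$, a sphered cloud $G$ in $\mathbb R^d$ such that*
$$|\psi_{a^TG}(\theta)-e^{-\theta^2/2}|\le\kappa/2\qquad(\|a\|=1,\ |\theta|\le1/\kappa).$$

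**PROOF.** Let $r$ be an even perfect square. Take $dr$ signs of which any $r$ are independent. Such signs exist on a uniform sample space of size at most $(2dr)^r$: use one bit of each value of a random polynomial of degree less than $r$ over a suitable field of characteristic $2$. Let each coordinate of $G$ be $r^{-1/2}$ times the sum of its own $r$ signs.

If the signs were fully independent, the error would be at most $|\theta|^3r^{-1/2}$, by (7.1). The first $r$ moments of $a^TG$ are the same as in that case, and the $r$th is at most the $r$th normal moment. By Taylor's formula, the two characteristic functions differ by at most $2(\theta^2/2)^{r/2}/(r/2)!$. Now take $r$ large. □

**LEMMA 8.2.** *Given $k$, $\varepsilon>0$ and $0<\lambda<1$, there is a $\kappa>0$, independent of the dimension, with the following property. Let $X^*$ be sphered. Suppose that for each unit vector $a$ there is a $\sigma_a\in[\lambda,1]$ with*
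$$|\psi_{a^TX^*}(\theta)-e^{-\sigma_a^2\theta^2/2}|\le\kappa\qquad(|\theta|\le1/\kappa).$$
*Then every projection of $X^*$ of dimension at most $k$ is $\varepsilon$-normal.*

**PROOF.** It is enough to treat orthogonal projections, and these inherit the hypothesis. If the lemma were false, there would be sphered vectors $Y_n$ of one dimension $k'\le k$ that satisfy the hypothesis with $\kappa_n\to0$ and are not $\varepsilon$-normal.

The sequence is tight. Every one-dimensional projection of a weak limit is centered normal, with standard deviation at least $\lambda$ in each unit direction. So the limit is a centered, nonsingular normal law. Weak convergence to a law with a density is uniform over convex Borel sets (Ranga Rao, 1962). This is a contradiction. □

**PROOF OF THEOREM 3.1.** Let $\varepsilon<1$. Every law on $\mathbb R^k$ is within Prohorov distance $\varepsilon/2$ of a centered law with a finite, nonsingular covariance matrix $\Gamma$. To see this, truncate the law, add a little normal noise, and move a small mass far enough to cancel the mean. The resulting law is the image under $\Gamma^{1/2}$ of a sphered law. Since $d_P\le d_W^{2/3}$, it suffices to obtain (A) for a finite family of sphered laws, with orthogonal projections and with $d_W\le2\beta$, where $\beta$ is a sufficiently small constant.

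We choose the remaining constants in the following order.

1. Take $T$ so that Lemma 6.2 applies, with accuracy $\beta$, to every law in the family.
2. Take a rational $\lambda\in(0,1)$ such that $(1-\lambda^2)^{1/2}$ is rational and $2k\lambda^2\le\beta^2$.
3. Take $\kappa$ from Lemma 8.2.
4. Take $J$ so that the right side of (7.3) is at most $\kappa/2$ for $|\theta|\le1/\kappa$.

This fixes $m$ and $\delta$. Given a formula, construct the game of Lemma 4.2 and the cloud $X$ of Section 5. Let $G$ be the cloud of Lemma 8.1, independent of $X$, and put
$$X^*=(1-\lambda^2)^{1/2}X+\lambda G.\tag{8.1}$$
This is a sphered cloud. It is computed in polynomial time, and its dimension is $O(|V|)$.

Suppose that the formula is satisfiable. By Proposition 6.1 and Lemma 6.2, each $\mu$ in the family has an orthogonal projection $A$ with $d_W(AX,\mu)\le\beta$. Also $E\|AX^*-AX\|^2\le2k\lambda^2\le\beta^2$. This proves (A) for $X^*$.

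Suppose that it is not satisfiable. By Proposition 7.1 and Lemma 8.1, the hypothesis of Lemma 8.2 holds with $\sigma_a^2=(1-\lambda^2)\sigma^2+\lambda^2$. This proves (B). □

NOTE. Smoothness does not help. If $G$ in (8.1) is exactly standard normal, then $X^*$ is a mixture of $O(d)$ spherical normal laws with a common, fixed variance. The same proof applies to this population.

## III. Consequences for the methods of projection pursuit.

**9. Can a better index help?** We first consider indices of Huber's Class III, that is, affine invariant functionals $Q$ of one-dimensional laws. Let $\Phi$ be the standard normal law.

**COROLLARY 9.1.** *Let $Q$ be affine invariant, and weakly continuous at $\Phi$ and at $\mu$. For every $\varepsilon>0$, among sphered clouds,*
$$\sup_{a\ne0}Q(a^TX)\ge Q(\mu)-\varepsilon\quad\text{is hard to tell from}\quad\sup_{a\ne0}Q(a^TX)\le Q(\Phi)+\varepsilon.$$

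**PROOF.** Apply Theorem 3.1 with $k=1$ and a much smaller tolerance. In case (A), one projection lies in a prescribed weak neighborhood of $\mu$. In case (B), every projection, after rescaling, lies in a prescribed weak neighborhood of $\Phi$. □

This covers the Friedman–Tukey index with equivariant bandwidth, at every $\mu$ of positive trimmed scale. It also covers the Kolmogorov distance to the nearest normal law, at every continuous $\mu$.

One might try a discontinuous index, or no index at all. The next statement applies to every method.

**COROLLARY 9.2.** *Assume ETH, and fix a law $\mu$ on $\mathbb R$ and $\varepsilon>0$. There is a $C$ with the following property. For every algorithm that lists directions within time* (2.1), *there is a sphered cloud that has a projection within Prohorov distance $\varepsilon$ of $\mu$, while all the listed projections are $\varepsilon$-normal.*

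**PROOF.** A given one-dimensional projection can be tested in polynomial time. Reject it if its upper quartile is not positive. Otherwise compare it with the centered normal law that has the same upper quartile. Compute the largest discrepancy over intervals to within $\varepsilon/4$, and reject if the result exceeds $\varepsilon/2$.

This test rejects every projection that is not $\varepsilon$-normal. If $\varepsilon'\le\varepsilon$ is small enough, it accepts every $\varepsilon'$-normal one. Apply Theorem 3.1 with $\varepsilon'$. An algorithm that never failed, stopped at its time limit and followed by this test, would decide satisfiability in time $2^{o(N)}$. □

The theorem also applies to robust principal components.

**COROLLARY 9.3.** *For every $\varepsilon>0$, among sphered clouds,*
$$\max_{\|a\|=1}E|a^TX|\ge1-\varepsilon\quad\text{is hard to tell from}\quad\max_{\|a\|=1}E|a^TX|\le(2/\pi)^{1/2}+\varepsilon.$$

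**PROOF.** Take $\mu$ uniform on $\{-1,1\}$. In case (A), use the bound on $d_W$. For case (B), consider $\varepsilon_n$-normal variables with second moment $1$, where $\varepsilon_n\to0$. They are uniformly integrable, and their weak limits are centered normal with variance at most $1$. So the upper limit of their absolute means is at most $(2/\pi)^{1/2}$. □

Any factor below $(2/\pi)^{1/2}$ can be attained in randomized polynomial time (Nesterov, 1998), and any larger factor is NP-hard (Briët, Regev and Saket, 2017). Under ETH, the cost at this threshold jumps all the way to $\exp(d^{1-o(1)})$.

**10. Two samples, regression and outlyingness.** The point mass at $1$ is an admissible $\mu$ in Theorem 3.1. Property (A) then says that
$$P(|a^TX-1|\le\varepsilon)\ge1-\varepsilon\quad\text{for some }a.\tag{10.1}$$

**COROLLARY 10.1.** *Fix $\varepsilon>0$ and rational numbers $y_1,\dots,y_M$. Consider clouds of pairs $(X,Y)$ in which $X$ is sphered and $Y$ has the empirical law of the $y_j$. Then* (A′) *is hard to tell from* (B′).

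(A′) *For some $a$, $P(|Y-a^TX|\le\varepsilon)\ge1-\varepsilon$.*

(B′) *For each $a\ne0$, the conditional laws of $a^TX$ given $Y$ are all within Kolmogorov distance $\varepsilon$ of the same normal law.*

**PROOF.** Take independent copies $X_1,\dots,X_M$ of the cloud of Theorem 3.1, for the point mass at $1$ and a tolerance $\varepsilon'$. Put $b_{ij}=1$ for $i\le j$ and $b_{ij}=-1$ otherwise. This matrix is nonsingular, so $y_j=\sum_ic_ib_{ij}$ for some constants $c_i$. Choose $j$ uniformly and independently of the copies, and put
$$X=(b_{1j}X_1,\dots,b_{Mj}X_M),\qquad Y=y_j .$$
Then $X$ is sphered, and the dimension has grown only by the factor $M$.

Suppose that (10.1) holds for $a$, with tolerance $\varepsilon'$. The direction $(c_1a,\dots,c_Ma)$ then predicts $Y$ to within $\varepsilon'\sum|c_i|$, except with probability at most $M\varepsilon'$.

Suppose that (B) holds, and take any direction $(a_1,\dots,a_M)\ne0$. Given $j$, the projection is the sum of the independent terms $\pm a_i^TX_i$. Each term is zero or is within $\varepsilon'$ of a centered normal law, and that law does not depend on the sign. Kolmogorov distances add at most under convolution. So the sum is within $M\varepsilon'$ of a normal law that does not depend on $j$. Now take $\varepsilon'$ small. □

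With $Y=\pm1$ this is two-sample PP. Two samples that are separated almost perfectly, and with a wide margin, are hard to tell from two samples that look alike and normal from every direction.

With general $Y$ it is the first step of PP regression. In case (A′), a clipped linear function explains almost all the variance of $Y$. In case (B′), every function $f$ of total variation at most $B$ satisfies $|\operatorname{cov}(Y,f(a^TX))|\le\varepsilon B(\operatorname{var}Y)^{1/2}$. Hence, for all $a$,
$$E(Y-f(a^TX))^2\ge\operatorname{var}Y-2\varepsilon B(\operatorname{var}Y)^{1/2}.$$

Finally, the Stahel–Donoho estimators (Huber, 1985, Section 6) weight each point by its outlyingness. For the origin this is
$$r=\sup_{a\ne0}\frac{|\operatorname{med}(a^TX)|}{\operatorname{mad}(a^TX)}.$$

**COROLLARY 10.2.** *For every $\varepsilon>0$, $r\ge1/\varepsilon$ is hard to tell from $r\le\varepsilon$.*

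**PROOF.** Use the point mass at $1$ and a small tolerance $\varepsilon'$. In the direction of (10.1), the median is at least $1-\varepsilon'$ and the median absolute deviation is at most $2\varepsilon'$. In case (B), measure each projection in units of the standard deviation of its approximating normal law. Its median is then $O(\varepsilon')$, and its median absolute deviation is bounded away from zero. □

## IV. Exhaustive search.

**11. How many views suffice?** The lower bound is matched by a search that needs neither sphering nor any assumption on the squint angle. It is a routine combination of sampling and enumeration.

**PROPOSITION 11.1.** *Fix a law $\mu$ on $\mathbb R^k$ and $\varepsilon>0$. There is a randomized algorithm that lists $k\times d$ matrices, in time $\exp\{O(d)\}$ times a polynomial in the length of the input, with the following guarantee. If $d_P(A_0X,\mu)\le\varepsilon$ for some $A_0$, then with probability at least $0.9$ some listed $A$ has $d_P(AX,\mu)\le5\varepsilon$.*

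**PROOF.** Take a compact set of $\mu$-measure at least $1-\varepsilon$. Cover its $2\varepsilon$-neighborhood by disjoint half-open cubes $B_1,\dots,B_M$, with rational corners and diameters at most $\varepsilon$. Then $A_0X$ falls in their union with probability at least $1-2\varepsilon$.

Each set $\{x:Ax\in B_j\}$ is an intersection of $2k$ halfspaces. Draw a sample of $n_0=O(d)$ points from the cloud. By the inequality of Vapnik and Chervonenkis (1971), with probability at least $0.9$ it estimates the probabilities of all these sets to within $\varepsilon/M$.

There are $(M+1)^{n_0}$ ways of assigning some of the sample points to cubes. For each of them, use linear programming to look for a matrix $A$ that realizes the assignment, and list one if it exists. The assignment induced by $A_0$ is feasible. The matrix found for it satisfies
$$P(AX\in B_j)\ge P(A_0X\in B_j)-2\varepsilon/M\quad\text{for all }j.$$
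So $AX$ and $A_0X$ can be coupled to lie in the same cube with probability at least $1-4\varepsilon$. Hence $d_P(AX,A_0X)\le4\varepsilon$. □

**12. What is left?** The passage from games to clouds multiplies the size only by a constant. The power of $\log d$ that separates (2.1) from Proposition 11.1 comes entirely from Theorem 4.1. Our constants are enormous, and our clouds are artificial. The results rule out general guarantees and say nothing about how hard a typical data set is.

There is also a mathematical limitation. In case (B), the variance of the approximating normal law depends on the direction. A direction concentrated on a few vertices shows a narrow normal core, and rare outliers carry the rest of its variance. Kurtosis reacts to such outliers, and so do entropy and Fisher information when they are standardized by the ordinary variance. We have therefore not proved that maximizing these three indices takes nearly exponential time. Corollary 9.2 shows only that, under ETH, no fast method based on them can be relied on to find structure in the bulk of the data.

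We do not know whether Theorem 3.1 remains true if, in case (B), all orthogonal projections are required to be close to the *standard* normal law.
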